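# On the flows protected by Shortest Queue First in a large shared buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest Queue First (SQF) scheduling with longest queue drop is meant to shield light flows from heavy ones without being told which is which. We ask which flows it shields when $N$ uncontrolled flows overload a link of capacity 1. Arrivals are Poisson, service is exponential, and no set of flows has load exactly 1. A flow is *protected* if, for fixed rates, its stationary loss rate decays exponentially in the buffer size.

We determine every set that can be the set of protected flows. With flows numbered by strictly increasing rate, a nonempty proper subset occurs if and only if it contains flow 1 and does not contain the successor of the first flow it omits. Protection therefore follows the order of the rates for $N\le3$. With four flows, the heaviest can be protected while two lighter flows lose more than half of their combined traffic. When $N$ is part of the input, deciding whether the heaviest flow is protected is coNP-hard. For two flows with $\lambda_1<\min(\lambda_2,1)$, the lighter is protected exactly when $\lambda_2(\lambda_1+\lambda_2)^2>1$.

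## 1 Introduction

### 1.1 Implicit differentiation and per-flow scheduling

Consider a router that keeps one virtual queue per flow in a common memory and applies two rules:

- *Shortest Queue First* (SQF): the link serves a shortest nonempty queue.
- *Longest Queue Drop* (LQD, see [3]): when the memory overflows, a longest queue loses a packet.

A flow with a short queue is served first and is spared from drops. This combination has been proposed as a way to favor streaming traffic without classifying it [1, 2].

However, the scheduler sees queue lengths rather than rates, and it largely determines those lengths itself. A heavy flow can keep a short queue because it is being served, and a light flow can keep a long queue because it is not. When several flows do not react to loss, it is unclear which of them end up protected.

### 1.2 Previous Models

Carofiglio and Muscariello [1] study SQF with LQD in a deterministic fluid model. They find that one constant-rate UDP flow competing with one TCP flow has no stationary loss. They do not treat competition among UDP flows, and they leave stochastic effects to future work. Bonald, Muscariello and Ostallo [2] support the protection of audio and video from data traffic by analysis and experiment.

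The closest stochastic analyses have infinite buffers. Guillemin and Simonian [4] obtain stationary transforms and workload tails for two queues with total load below 1. Atar and Cohen [5] treat $N$ queues at critical load and obtain a Walsh Brownian motion: one class holds nearly all the work, and this class is drawn afresh when the system empties. A similar redrawing is one of the two mechanisms below. The other depends on LQD. To our knowledge, the question of which flows are protected in overload, for fixed $N$ and growing memory, has not been studied.

Metastability is familiar in loss networks [6]. Comparing stationary weights through the costs of leaving and entering stable states is the method of Freidlin and Wentzell [7], developed for games by Young [8] and Ellison [9]. We use this idea and prove the estimates it needs directly. We also use the classical exchange of arrival and service rates [10]. Computational obstacles are known for the stability of multiclass networks [11]. The one found here concerns a single link.

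### 1.3 Contribution

Sec. 2 gives a motivating scenario, and Sec. 3 defines the Markov model to which all results refer. In Sec. 4 we analyze its metastable states and obtain:

- two guarantees for every $N$ and all distinct rates, and the exact protection threshold for two flows (Sec. 4.2);
- a proof that these guarantees are the only constraints, so that exactly $2^{N-2}+1$ sets can be the protected set (Theorem 4.8);
- the coNP-hardness of deciding whether the heaviest flow is protected (Theorem 4.9).

Sec. 5 evaluates the formulas on examples, and Sec. 6 discusses their scope. The probabilistic estimates are proved in the appendices.

## 2 Preliminary remarks

Let four flows with rates
$$0.10,\qquad 0.47,\qquad 0.48,\qquad 0.51$$
share a link of capacity 1. Any two fit in the link, and no three do.

Suppose that two flows have empty queues and the other two hold half of the memory each. In a fluid description, neither long queue can drain, even if it receives all the spare capacity. There are thus six equilibria, and the fluid description does not choose among them. Random arrivals eventually move the system from one to another, which raises three questions:

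i) how long does an equilibrium last?

ii) which flows have negligible loss in the long run, and are they the lightest?

iii) can these flows be found efficiently from the rates?

One might expect flows 1 and 2 to be protected. We will see that the protected flows are 1 and 4.

## 3 Stochastic Model

### 3.1 Assumptions

- Flow $i\in[N]=\{1,\dots,N\}$ is a Poisson process of rate $\lambda_i$, with $0<\lambda_1\le\dots\le\lambda_N$. The flows are independent.
- At rate 1, a packet leaves a shortest nonempty queue.
- An arriving packet joins its own queue. If the memory then holds $B+1$ packets, one is dropped from a longest queue.
- Ties are broken uniformly at random.
- Write $\lambda(T)=\sum_{i\in T}\lambda_i$ and $\Lambda=\lambda([N])$. We assume that $\lambda_1<1<\Lambda$ and that no set has load $\lambda(T)=1$.

Let $Q_i$ be the length of queue $i$ and $Q(T)=\sum_{i\in T}Q_i$. We use the uniformized chain: each step is an arrival of flow $i$ with probability $\lambda_i/(1+\Lambda)$, or a service step with probability $1/(1+\Lambda)$. The chain is finite and irreducible, with stationary law $\pi$.

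Let $L_i$ be the stationary rate at which packets of flow $i$ are dropped. Flow $i$ is **protected** if
$$\limsup_{B\to\infty}\frac1B\log L_i<0 .$$

Throughout, $B$ is large and constants may depend on $N$ and the rates. We write $f\lesssim h$ if $f\le B^ch$ for some constant $c$. The chain does something *quickly* if it does so within $B^c$ steps for some constant $c$. We abbreviate $S\cup\{j\}$ and $S\setminus\{i\}$ to $S+j$ and $S-i$.

### 3.2 Allocations

A set of flows is *feasible* if its load is below 1, and *overloaded* otherwise. An **allocation** is a maximal feasible set. For $P\ne[N]$ we use the following notation.

| Symbol | Meaning |
|---|---|
| $m(P)$ | $N-\lvert P\rvert$, the number of flows outside $P$ |
| $j(P)$ | the smallest index outside $P$ |
| $g(P)$ | $\lambda(P)+\lambda_{j(P)}$, the least load of a proper superset of $P$ |

Thus $S$ is an allocation exactly when $\lambda(S)<1<g(S)$.

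A state is *balanced for* a feasible set $P$ if $Q(P)=0$, the memory is full, and the queues outside $P$ differ by at most one. Fix one such state $z_P$. The states $z_S$, for $S$ an allocation, are called *anchors*. Put $p_S=\pi(z_S)$, and call $S$ **dominant** if $\limsup B^{-1}\log p_S=0$.

### 3.3 Depths and moves

For an allocation $S$ with $m=m(S)$, define
$$U(S)=\frac{1}{m+1}\log\frac1{\lambda(S)},\qquad D(S)=\frac1m\log g(S),\qquad E(S)=\min\{U(S),D(S)\}.$$
We call $E(S)$ the **depth** of $S$. The two terms correspond to two ways of leaving $z_S$. A short queue can go *up* and meet the long queues, which LQD has meanwhile cut to $B/(m+1)$. Alternatively, a long queue can come *down* from $B/m$ to zero.

Let $P=S-i+j$ be feasible, with $i\in S$ and $j\notin S$. We write $S\to P$, and call this a *move*, in either of these cases:

- $D(S)\le U(S)$ and $j=j(S)$;
- $U(S)\le D(S)$ and $\lambda_i>1-\lambda(S)$.

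**Observation 3.1.** If $i\in S$ and $i>j(S)$, then $S\to S-i+j(S)$. Indeed, the new set is feasible and $\lambda_i\ge\lambda_{j(S)}>1-\lambda(S)$.

## 4 Analytical results

### 4.1 Transitions between allocations

For a family $\mathcal S$ of allocations and $S\in\mathcal S$, let $q(S,\mathcal S)$ be the probability, starting from $z_S$, that the next anchor visited belongs to an allocation outside $\mathcal S$. A return to $z_S$ counts as a visit.

**Lemma 4.1.**

**(a)** *There is an integer $n_0\lesssim1$ such that, from any state, an anchor is visited in the next $n_0$ steps with probability at least $1-e^{-B^2}$.*

**(b)** *For each $\delta>0$ there is $\varepsilon>0$ such that, from any anchor, every queue stays within $\delta B$ of its initial length for $n_0$ steps with probability at least $1-e^{-\varepsilon B}$.*

**(c)** *If $S\to P$, then from $z_S$, with probability $\gtrsim e^{-BE(S)}$, the chain quickly visits the anchor of an allocation containing $P$.*

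**(d)** *Let $1\le r<N$ and $m=N-r$. Let $\mathcal G$ be a family of $r$-element sets such that*
$$\lambda(P)\le\rho<1\quad\text{and}\quad\lambda(P\cup P')\ge\gamma>1$$
*for all $P\in\mathcal G$ and all $r$-element sets $P'\notin\mathcal G$. Let $\mathcal S$ consist of the allocations of size at least $r$ whose $r$-element subsets all lie in $\mathcal G$. Then there is $\varepsilon>0$ such that, for $S\in\mathcal S$,*
$$q(S,\mathcal S)\lesssim\rho^{B/(m+1)}+\theta\,\gamma^{-B/m},\qquad\theta=\begin{cases}1,&|S|=r,\\ e^{-\varepsilon B},&|S|>r.\end{cases}$$

*Proof.* See Appendix A for (b), Appendix B for (a) and (c), and Appendix C for (d). ∎

Taking $\mathcal G=\{S\}$ and $\gamma=g(S)$ in (d) gives
$$q(S,\{S\})\lesssim e^{-BE(S)}.\tag{1}$$

**Corollary 4.2.** *If the allocation $S$ is not of the form $\{1,\dots,k\}$, the mean time to reach another anchor from $z_S$ is $e^{BE(S)}$, up to polynomial factors.*

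*Proof.* The lower bound follows from (1). By Observation 3.1 there is a move from $S$. By (a) and (c), from any state the chain then quickly reaches an anchor other than $z_S$ with probability $\gtrsim e^{-BE(S)}$. This gives the upper bound. ∎

**Lemma 4.3.** *Let $S\to P$, and let $\mathcal S$ be a family of allocations that excludes $S$ and includes every allocation containing $P$. Then*
$$p_Se^{-BE(S)}\lesssim\sum_{S'\in\mathcal S}p_{S'}\,q(S',\mathcal S).\tag{2}$$
*In particular, if a sequence of moves between allocations leads from $S$ to $S'$, then*
$$p_Se^{-BE(S)}\lesssim p_{S'}e^{-BE(S')}.\tag{3}$$

*Proof.* Let $\Phi$ be the stationary probability that the chain is at an anchor outside $\mathcal S$ and that its next anchor is in $\mathcal S$. Entries into $\mathcal S$ and exits from it alternate, so $\Phi$ equals the sum in (2).

If the chain starts at $z_S$ and visits $\mathcal S$ within $n$ steps, an entry begins at one of the times $0,\dots,n-1$. In stationarity this event has probability at most $n\Phi$. Lemma 4.1(c) now gives (2). For (3), apply (2) and (1) to each move, with $\mathcal S$ consisting of its endpoint. ∎

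**Lemma 4.4.** *We have $\sum_Sp_S\gtrsim1$, so a dominant allocation exists. A flow is protected if and only if it belongs to every dominant allocation.*

*Proof.* By Lemma 4.1(a) and stationarity, $n_0\sum_Sp_S\ge1-e^{-B^2}$.

If $i\notin S$, an arrival of flow $i$ in state $z_S$ overflows the memory and makes queue $i$ a longest queue. Hence $L_i\ge\lambda_ip_S/N$, and $i$ is not protected if $S$ is dominant.

Conversely, let $i$ belong to all dominant allocations, and consider a step of the stationary chain. Except with probability $e^{-B^2}$, an anchor was visited in the preceding $n_0$ steps. A visit to a nondominant anchor in that window is exponentially unlikely. At a dominant anchor $Q_i=0$, while a drop from queue $i$ requires its length to exceed $B/N$. This is exponentially unlikely by Lemma 4.1(b). ∎

### 4.2 What SQF guarantees

In this subsection the rates are distinct. Let $\Lambda_r=\lambda_1+\dots+\lambda_r$, and let $k$ be the largest $r$ with $\Lambda_r<1$.

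**Theorem 4.5.** *Assume $\lambda_1<\dots<\lambda_N$.*

**(i)** *If $j$ is the lightest unprotected flow and $j<N$, then flow $j+1$ is also unprotected.*

**(ii)** *If flow 1 is unprotected, then every flow is unprotected, and*
$$(\Lambda_{k+1}-\lambda_1)^{N-k}\,\Lambda_{k+1}^{\,N-k+1}\le1.\tag{4}$$

*Proof.* (i) Some dominant allocation $S$ omits $j$. It contains all lighter flows, so $j(S)=j$. If it also omits $j+1$, we are done.

Otherwise let $S'=S-(j+1)+j$. Then $\lambda(S')<\lambda(S)$ and $g(S')=g(S)$, so $S'$ is an allocation with $E(S')\ge E(S)$. Since $S\to S'$, (3) shows that $S'$ is dominant. It omits $j+1$.

(ii) Among the dominant allocations omitting flow 1, choose $S$ of least load. Put $r=|S|$, $m=N-r$ and $T=S+1$, so that $g(S)=\lambda(T)$. Let $P_0$ be $T$ without its heaviest flow. By Observation 3.1, $S\to P_0$.

We proceed in three steps: **1)** $D(S)\le U(S)$; **2)** $T=\{1,\dots,r+1\}$; **3)** every $T-l$ with $l\in T$ is dominant.

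**1)** Let $\mathcal G$ consist of the $r$-element sets with load less than $\lambda(S)$. Lemma 4.1(d) applies with some $\rho<\lambda(S)$ and $\gamma=g(S)$, because
$$\lambda(P\cup P')\ge\lambda(P')+\lambda_1\ge g(S).$$

The family $\mathcal S$ excludes $S$. It includes every allocation of size greater than $r$, since the $r$-element subsets of such an allocation have load below $1-\lambda_1<\lambda(S)$. As $P_0\in\mathcal G$, it includes every allocation containing $P_0$. By (2),
$$p_Se^{-BE(S)}\lesssim\rho^{B/(m+1)}+e^{-BD(S)}.$$
The first term on the right is exponentially smaller than $e^{-BE(S)}$. If $U(S)<D(S)$, so is the second, contradicting the dominance of $S$. Hence $E(S)=D(S)\le U(S)$.

**2)** Suppose $T\ne\{1,\dots,r+1\}$. Then some flow outside $T$ is lighter than the heaviest flow of $T$, so $g(P_0)<g(S)$.

Now let $\mathcal G$ consist of the $r$-element sets with $g(P)<g(S)$. These satisfy $\lambda(P)\le g(P)-\lambda_1<\lambda(S)$. For $P'\notin\mathcal G$ we have $\lambda(P\cup P')\ge g(P')\ge g(S)$. So (d) again applies with $\rho<\lambda(S)$ and $\gamma=g(S)$.

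Every larger allocation is in $\mathcal S$, since its $r$-element subsets have $g<1$. Also $P_0\in\mathcal G$ and $S\notin\mathcal S$. Dividing (2) by $e^{-BD(S)}$ gives, for some $\varepsilon>0$,
$$p_S\lesssim e^{-\varepsilon B}+\sum_{|S'|=r,\ g(S')<g(S)}p_{S'}.$$
Hence some dominant $S'$ has size $r$ and $g(S')<g(S)$. Its load is less than $\lambda(S)$, so it contains flow 1 by the choice of $S$.

Let $S''=S'-1+j(S')$. Then $g(S'')=g(S')$ and $\lambda(S'')=g(S')-\lambda_1<\lambda(S)$, so $S''$ is an allocation. Moreover,
$$D(S')=D(S'')<D(S)\le U(S)<\min\{U(S'),U(S'')\}.$$
Therefore $S'\to S''$ and their depths are equal. By (3), $S''$ is dominant. It omits flow 1 and has smaller load than $S$, a contradiction.

**3)** We now have $S=\{2,\dots,r+1\}$ feasible and $T$ overloaded, so $r=k$. For each $l\in T$, the set $T-l$ has load at most $\lambda(S)$ and $g(T-l)=\lambda(T)$. It is thus an allocation of depth $D(S)$.

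For $l\ne1$ we have $S\to T-l$, so all these allocations are dominant by (3). Their intersection is empty, and no flow is protected. Finally, (4) is the inequality $D(S)\le U(S)$. ∎

**Corollary 4.6.** *For $N=2$ and $\lambda_1<\lambda_2$, flow 1 is protected if and only if $\lambda_2(\lambda_1+\lambda_2)^2>1$.*

*Proof.* Sufficiency follows from (4). If the inequality fails, then $\{1\}$ and $\{2\}$ are both allocations, and both have $D=\log\Lambda\le U$. Each has a move to the other, so both are dominant by (3) and Lemma 4.4. ∎

### 4.3 Priority inversion

We construct rates for which the dominant allocations are exactly the deepest ones. A small perturbation will then decide which allocations these are.

Fix $k,m\ge1$, and put $N=k+m$ and $\eta=1/(100k)$. Choose a rational $s>1$ such that
$$\rho=s^{-(m+1)},\qquad\gamma=s^m,\qquad a=\gamma-\rho$$
satisfy $1-3\eta\le ka\le1-2\eta$. This is possible because $a$ increases continuously from 0 to infinity with $s$.

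Take numbers $x_2\le\dots\le x_N$ and $y$ with $\sum|x_i|\le1$ and $|y|\le1$. Set
$$\lambda_1=\rho-(k-1)a-\eta y,\qquad\lambda_i=a+\eta x_i\quad(i\ge2).\tag{5}$$
A $k$-element set $S$ containing flow 1 then has load
$$\lambda(S)=\rho+\eta\,\Delta(S),\qquad\Delta(S)=\sum_{i\in S-1}x_i-y.\tag{6}$$

**Lemma 4.7.** *The rates (5) satisfy the assumptions of Sec. 3.1, and the allocations are the $k$-element sets. The dominant allocations are exactly those of greatest depth, and they all contain flow 1.*

*Proof.* **1) Loads.** From $\rho\gamma\le1\le\rho\gamma^2$ and $\gamma<2$ we get
$$(\gamma-1)/2\le1-\rho\le2(\gamma-1).$$
The numbers $1-\rho$ and $\gamma-1$ add up to $a\ge97\eta$, so each is at least $a/3>32\eta$. Writing $\lambda_1=(\gamma-1)+(1-ka)-\eta y$ gives $33\eta<\lambda_1<a-28\eta$. Hence flow 1 is the lightest.

Call a $k$-element set *type A* if it omits flow 1 and *type B* if it contains it. Then:

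- type A sets have load in $[1-4\eta,\,1-\eta]$;
- type B sets have load below $1-30\eta$;
- sets of $k+1$ flows have load above $1+29\eta$.

This identifies the allocations and shows that no load equals 1.

**2) Depths.** Let $e_0=-\log(1-4\eta)/(m+1)$. Type A sets have $U\le e_0$, and type B sets have $U>e_0$. Since $(1-4\eta)(1+29\eta)>1$, all allocations have $D>e_0$. So type A sets have $U<D$ and are strictly shallower than all type B sets.

**3) Moves.** For every allocation $S$ and every $i\ge2$,
$$1-\lambda(S)\le1-\rho+2\eta<a-\eta\le\lambda_i.$$
Consequently, if $U(S)\le D(S)$, a move can exchange any member other than flow 1 for any outside flow.

Fix $P$ of type B. From a type A set we can reach $P$ by bringing in its missing flows one at a time, with flow 1 last. From a type B set $S\ne P$ with $U(S)\le D(S)$, a move reduces $|S\setminus P|$. If instead $D(S)<U(S)$, the move $S\to S-1+j(S)$ leads to type A. Thus $P$ can be reached from every allocation.

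Take $P$ of greatest depth. By (3), $p_S\lesssim p_P\,e^{-B(E(P)-E(S))}$ for all $S$. Shallower allocations are therefore not dominant, and $p_P\gtrsim\sum_Sp_S\gtrsim1$. ∎

**Theorem 4.8.** *Let $N\ge2$ and $P\subseteq[N]$. There are rates $\lambda_1<\dots<\lambda_N$ satisfying Sec. 3.1 whose protected set is $P$ if and only if*
$$P=\emptyset,\qquad\text{or}\qquad1\in P,\ \ P\ne[N]\ \text{ and }\ j(P)+1\notin P.$$
*Each such $P$ occurs on a nonempty open set of rates. If $P\ne\emptyset$, this open set can be chosen so that every flow outside $P$ has $\liminf_{B\to\infty}L_i>0$.*

*Proof.* Necessity follows from Theorem 4.5 and the fact that the protected set lies in an allocation.

For $P=\emptyset$, take distinct rates slightly above $1/N$. The allocations are the sets of size $N-1$, and each has $D=\log\Lambda<U$. There is a move from each to every other. All are therefore dominant, and no flow is protected.

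For nonempty $P$, let $k=|P|$ and $j=j(P)$. Use (5) with
$$x_i=\frac{2^i-2^j}{N2^N},\qquad y=\sum_{i\in P-1}x_i.$$
Then $\lambda(P)=\rho$ and $g(P)=\gamma$, so $U(P)=D(P)=\log s$. We claim that $P$ is the unique deepest allocation.

Suppose that $S\ne P$ is of type B and $E(S)\ge E(P)$. Then $\lambda(S)\le\lambda(P)$ and $g(S)\ge g(P)$. Among sets of equal size containing flow 1, load is strictly increasing in $b(T)=\sum_{i\in T}2^i$. With $l=j(S)$, we obtain
$$b(S)<b(P)<b(P+j)\le b(S+l).$$
The two outer numbers have the same binary digits above position $l$, so $b(P)$ has those digits too. Since $S+l$ contains $1,\dots,l$, the set $P$ is $S+l$ with one of these indices removed.

The removed index must be $j$, and $j\ne l$ because $P\ne S$. Hence $j+1\le l$ and $j+1\in P$, a contradiction. By Lemmas 4.7 and 4.4, the protected set is $P$.

The argument used only the following properties of the rates:

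- the allocations are the $k$-element sets;
- type A sets have $U<D$;
- $\lambda_i>1-\lambda(S)$ for $i\ge2$ and every allocation $S$;
- $P$ is strictly deepest.

All four persist under small perturbations. Finally, the flows of $P$ have total throughput $\lambda(P)-o(1)$. Each $i\notin P$ therefore satisfies $\liminf L_i\ge\lambda(P)+\lambda_i-1>0$. ∎

Counting by $j(P)$, exactly $2^{N-2}+1$ sets occur. Only $N$ of them have the form $\{1,\dots,r\}$ with $0\le r<N$. These are all the possibilities for $N\le3$, and the first inversion is $P=\{1,4\}$ for $N=4$.

### 4.4 Complexity

**Theorem 4.9.** *Given $N$ and rational rates in binary that satisfy Sec. 3.1, it is coNP-hard to decide whether the heaviest flow is protected.*

*Proof.* SUBSET SUM asks whether some subset of given positive integers $w_1,\dots,w_n$ sums to a given integer $w$. It is NP-complete [12]. We may assume $w_1\le\dots\le w_n\le w$.

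Use (5) with $k=n+1$, $N=2n+3$, $h=1/((n+2)w)$ and $y=hw$. Let $x_2,\dots,x_N$ be
$$\underbrace{0,\dots,0}_{n+1},\quad hw_1,\dots,hw_n,\quad h\left(w+\tfrac17\right).$$
Wherever $a\le1$, the derivative of $a$ with respect to $s$ is at most $3m+1$. The admissible values of $s$ thus fill a subinterval of $(1,2)$ of length at least $\eta/(k(3m+1))$. Bisection finds one with $O(\log N)$ bits, so the rates are computable in polynomial time.

A type B allocation $S$ omits at least one flow with $x_i=0$. Hence $g(S)=\lambda(S)+a$, and by (6) its depth is $e(\Delta(S))$, where
$$e(\Delta)=\min\left\{-\frac{\log(\rho+\eta\Delta)}{m+1},\ \frac{\log(\gamma+\eta\Delta)}m\right\}.$$
This function increases strictly for $\Delta\le0$ and decreases strictly for $\Delta\ge0$. Since $\rho>1/3$ and $\gamma<2$,
$$e(0)-e(h/7)\le\frac{3\eta h}{7m}<\frac{\eta h}{2m}\le e(0)-e(-h).$$
Thus $e(h/7)>e(\Delta)$ whenever $|\Delta|\ge h$.

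Suppose that a subset sums to $w$. Together with flow 1 and enough flows with $x_i=0$, it forms an allocation with $\Delta=0$. Every type B allocation containing flow $N$ has $\Delta\ge h/7$. So no deepest allocation contains $N$, and $N$ is unprotected.

Suppose that no subset sums to $w$. Every type B allocation omitting $N$ then has $|\Delta|\ge h$. Flows 1 and $N$, with $n-1$ flows having $x_i=0$, give $\Delta=h/7$. So every deepest allocation contains $N$, and $N$ is protected. ∎

## 5 Numerical results

We evaluate the formulas for the rates $(0.10,0.47,0.48,0.51)$ of Sec. 2. Depths are in bold.

| $S$ | $\lambda(S)$ | $g(S)$ | $U(S)$ | $D(S)$ |
|---|---|---|---|---|
| $\{1,2\}$ | 0.57 | 1.05 | 0.1874 | **0.0244** |
| $\{1,3\}$ | 0.58 | 1.05 | 0.1816 | **0.0244** |
| $\{1,4\}$ | 0.61 | 1.08 | 0.1648 | **0.0385** |
| $\{2,3\}$ | 0.95 | 1.05 | **0.0171** | 0.0244 |
| $\{2,4\}$ | 0.98 | 1.08 | **0.0067** | 0.0385 |
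| $\{3,4\}$ | 0.99 | 1.09 | **0.0034** | 0.0431 |

The moves include
$$\{1,2\}\to\{2,3\}\to\{2,4\}\to\{1,4\},\qquad\{1,3\}\to\{2,3\},\qquad\{3,4\}\to\{1,4\}.$$
By (3), every allocation other than $\{1,4\}$ has $p_S\lesssim e^{-0.014B}$. The protected flows are therefore 1 and 4. Flows 2 and 3 offer a load of $0.95$ and receive at most $0.39+o(1)$ between them.

The heaviest flow benefits from its own rate. Once its queue is short, it leaves so little spare capacity that a long queue is especially unlikely to drain.

For two flows with $\lambda_1=0.10$, the quantity in Corollary 4.6 is $0.987$ at $\lambda_2=0.93$ and $1.047$ at $\lambda_2=0.95$. The light flow is unprotected in the first case, and becomes protected when its competitor sends faster.

## 6 Discussion and Conclusions

***Guarantees.*** For Poisson flows with distinct rates, the lightest flow is protected whenever any flow is, and in particular whenever (4) fails. The first unprotected flow, unless it is the heaviest, is followed by another. The order of the rates imposes nothing more. There is also no polynomial-time rule for finding the protected flows unless P = NP.

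***Scope.*** The results concern the stationary regime as $B\to\infty$ with fixed rates. Transitions between allocations take exponentially long, so a short experiment with a large memory will mostly show the allocation that happened to form first. We have not tracked polynomial factors, which matter for moderate $B$.

The model has no TCP feedback, so the results are consistent with the protection of one UDP flow from one TCP flow found in [1]. They show that this protection does not extend to a priority by rate among uncontrolled flows. Whether Theorem 4.8 holds for fixed packet sizes or for burstier arrivals remains open.

## Appendix A. Auxiliary result 1

For a set $T$, the *$T$-walk* moves by $+1$ at arrivals of $T$ and by $-1$ at service steps. The *$T$-queue* is this walk reflected at zero and started at zero. For nonempty $T$, put
$$K_T=\left\lfloor\frac{B}{N-|T|+1}\right\rfloor.$$

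**Proposition A.1.** *Let $u\le K_T$ be an integer.*

**(a)** *Just after a drop from $T$, we have $Q(T)\ge K_T$. Hence $Q(T)$ dominates any $T$-walk that starts no higher and is prevented from exceeding $K_T$.*

**(b)** *Suppose that $0<Q(T)<u$ and all queues outside $T$ have length at least $u$. Until $Q(T)$ reaches $0$ or $u$, it is a $T$-walk, and the outside queues stay at least $u$.*

**(c)** *If $T$ is overloaded and initially $Q(T)\ge u$, then $Q(T)$ falls to $v\le u$ within $n$ steps with probability at most $n\lambda(T)^{v-u+1}$. If $T$ is feasible, the $T$-queue reaches $v$ within $n$ steps with probability at most $n\lambda(T)^{v-1}$.*

*Proof.* (a) Just before the drop a longest queue lies in $T$, so $B+1\le(N-|T|+1)Q(T)$ and $Q(T)\ge K_T+1$. The domination follows step by step.

(b) Every service goes to $T$, and by (a) there is no drop from $T$. Just before any drop, the outside queues hold at least $B+1-u>(N-|T|)u$ packets. The longest of them therefore exceeds $u$.

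(c) While $Q(T)<u$, part (a) shows that $\lambda(T)^{-Q(T)}$ is a supermartingale. An excursion starting at $u-1$ thus reaches $v$ before $u$ with probability at most $\lambda(T)^{v-u+1}$. Sum over the possible starting times. The second bound follows in the same way, using excursions from 1. ∎

**Proposition A.2.** *Let $P$ be feasible. From any state within $O(\log B)$ of $z_P$, any prescribed balanced state for $P$ is reached quickly with probability $\gtrsim1$.*

*Proof.* A prescribed sequence of $O(\log B)$ possible transitions has probability $\gtrsim1$. First serve $P$ until it is empty. Then send arrivals to queues below their targets.

Let $K=\lfloor B/m(P)\rfloor$, so that the targets outside $P$ are $K$ or $K+1$. If an arrival overflows the memory, some queue exceeds its target and has length at least $K+1$. Queues not exceeding their targets have length at most $K+1$. The drop can therefore be taken from a queue above its target. The target state is reached in $O(\log B)$ steps. ∎

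*Proof of Lemma 4.1(b).* Start at $z_S$ and let $m=m(S)$. For small $\beta>0$, stop when $Q(S)\ge\beta B$ or when $Q(S+j)\le B/m-\beta B$ for some $j\notin S$.

Until then, every outside queue exceeds $B/m-2\beta B>\beta B+1$. So $S$ has priority, suffers no drop, and evolves as the $S$-queue. Each $S+j$ is overloaded and has $K_{S+j}=\lfloor B/m\rfloor$. By Proposition A.1(c), stopping within any polynomial number of steps is exponentially unlikely.

Since the total is at most $B$, before stopping every queue is within $2N\beta B+1$ of its initial length. Take $\beta<\delta/(3N)$. ∎

## Appendix B. Auxiliary result 2

In this appendix $n=\lceil C_1B\rceil$ and $\ell=\lceil C_2\log B\rceil$, where $C_1$ and $C_2$ are sufficiently large constants.

**Proposition B.1 (a queue comes down).** *Let $P$ be feasible, let $Q(P)=0$, and let $j$ have a shortest queue outside $P$. With probability $\gtrsim\min\{1,\lambda(P+j)^{-B/m(P)}\}$, the chain quickly reaches a state with $Q(P+j)=0$.*

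*Proof.* Let $T=P+j$ and $u=Q_j\le K_T$. If $u=0$ there is nothing to prove. Otherwise the first step serves $j$ with probability bounded below.

By Proposition A.1(b), $Q(T)$ is then a $T$-walk started at $u-1$. It reaches 0 before $u$ with probability
$$\frac{\lambda(T)-1}{\lambda(T)^u-1},$$
which gives the stated bound. The walk has nonzero drift, so by Hoeffding's inequality it leaves $(0,u)$ within $B^3$ steps except with probability $e^{-cB^3}$, for some $c>0$. ∎

**Proposition B.2 (a queue goes up).** *Let $S$ be an allocation and let $i\in S$ satisfy $\lambda_i>1-\lambda(S)$. From $z_S$, the chain quickly reaches $z_{S-i}$ with probability $\gtrsim e^{-BU(S)}$.*

*Proof.* Put $\rho=\lambda(S)$. First prescribe $3\ell$ arrivals of flow $i$. The outside queues remain longer than $K_S$.

Change measure by dividing the arrival rates in $S$ by $\rho$ and making the service rate $\rho$. The total rate is unchanged. The $S$-walk $W$, started at $3\ell$, now has positive drift. The $(S-i)$-queue $V$ has load
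$$\frac{\rho-\lambda_i}{\rho^2}<\frac{2\rho-1}{\rho^2}<1.$$
With probability tending to 1 under the new measure, $W$ reaches $K_S$ within $n$ steps without falling to $2\ell$, while $V$ stays below $\ell$.

On this event, Proposition A.1(b) gives $Q(S)=W$. Inductively $Q(S-i)=V$, because $Q_i=W-V>\ell>V$ gives priority to $S-i$.

When $W$ reaches $K_S$, we have $Q_i>K_S-\ell$, and all queues outside $S$ are at least $K_S=\lfloor B/(m(S)+1)\rfloor$. The state is therefore within $O(\ell)$ of $z_{S-i}$. The likelihood ratio of the original measure to the new one is $\rho^{K_S-3\ell}\ge e^{-BU(S)}$. Proposition A.2 completes the proof. ∎

**Proposition B.3 (relaxation).** *Let $P$ be feasible, possibly empty. Uniformly over states with $Q(P)=0$, with probability $\gtrsim1$ the chain quickly visits the anchor of an allocation containing $P$.*

*Proof.* Call $j\notin P$ *small* if $P+j$ is feasible. Call a state *favorable* if $Q(P)=0$ and a small flow has a shortest queue outside $P$. We show that, with probability $\gtrsim1$, the chain quickly reaches $z_P$ or a favorable state.

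This suffices. If $P$ is an allocation, there are no favorable states. Otherwise some balanced state for $P$ is favorable, and Proposition A.2 leads there from $z_P$. From a favorable state, Proposition B.1 empties a larger feasible set with probability $\gtrsim1$. We conclude by downward induction on $|P|$.

Let $K=\lfloor B/m(P)\rfloor$. Prescribe $O(\ell)$ arrivals so that every queue outside $P$ has length at least $3\ell$. Over the next $n$ steps, the following all hold with probability tending to 1:

- the $P$-queue $V$ stays below $\ell$;
- for each $j\notin P$ that is not small, $Q(P+j)$ stays above $2\ell$ and ends at least $K-\ell$;
- each small flow has at least $B$ arrivals.

The second statement follows from Proposition A.1(a), since the $(P+j)$-walk has positive drift and is capped at $K$.

Suppose that these events occur and no favorable state is visited. We check by induction on time that $Q(P)=V$, that no small flow is served, and that all outside queues exceed $\ell$.

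A service goes to $P$ if $P$ is nonempty, and otherwise to a flow that is not small. No queue of $P$ is long enough to suffer a drop. A flow $j\notin P$ that is not small has $Q_j>2\ell-V>\ell$. A small flow decreases only through drops, and a drop leaves it at least $(B+1-\ell)/m(P)-1\ge K-2\ell$. This completes the induction.

At time $n$, each small flow has suffered a drop, and so has length at least $K-2\ell$. The other outside queues satisfy the same bound. The state is within $O(\ell)$ of $z_P$, and Proposition A.2 applies. ∎

*Proof of Lemma 4.1(a).* Proposition B.3 with $P=\emptyset$ applies to every state. Repeat it a sufficiently large polynomial number of times. ∎

*Proof of Lemma 4.1(c).* Write $P=S-i+j$.

Suppose that $D(S)\le U(S)$ and $j=j(S)$. Pass to a balanced state for $S$ in which $j$ has a shortest outside queue. Proposition B.1 then empties $S+j\supset P$ with probability $\gtrsim e^{-BD(S)}$.

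In the other case, Proposition B.2 leads to $z_{S-i}$ with probability $\gtrsim e^{-BU(S)}$. Pass to a balanced state for $S-i$ in which $j$ has a shortest outside queue. Since $P$ is feasible, Proposition B.1 empties it with probability $\gtrsim1$.

In both cases, finish with Proposition B.3. ∎

## Appendix C. Proof of Lemma 4.1(d)

Let $Y=\min_{|P|=r}Q(P)$, and call an $r$-element set *lowest* if it attains this minimum. Let $\tau$ be the first time that some lowest set is outside $\mathcal G$.

At $z_S$ the lowest sets are the $r$-element subsets of $S$, so $\tau>0$. Every anchor outside $\mathcal S$ has a lowest set outside $\mathcal G$. For allocations of size at least $r$ this is the definition of $\mathcal S$, and for smaller allocations every lowest set is overloaded. By Lemma 4.1(a), it suffices to bound $\Pr(\tau\le n_0)$.

**1) The cost of raising $Y$.** Before $\tau$, fix a lowest set $P$ for the current step. It belongs to $\mathcal G$. Only an arrival in $P$ can increase $Y$, and then by at most one.

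If $Y>0$, fewer than $r$ queues are empty. A served queue then belongs to some lowest set, so a service decreases $Y$ by one. Since $\lambda(P)\le\rho$, the process $\rho^{-Y}$ is a supermartingale while $Y>0$, up to time $\tau$. As in Proposition A.1(c), from any stopping time before $\tau$,
$$\Pr\big(Y\text{ climbs from }0\text{ to }v\text{ within }n_0\text{ steps and by time }\tau\big)\lesssim\rho^v.\tag{7}$$

Put $K=\lfloor B/(m+1)\rfloor$. After discarding an event of probability $\lesssim\rho^{B/(m+1)}$, we may assume that $\tau\le n_0$ and that $Y\le K-2$ up to time $\tau$.

Every drop up to $\tau$ then leaves the affected queue with at least $K$ packets. Indeed, after the drop the $m$ longest queues hold $B-Y>mK$ packets, and the affected queue was a longest one before the drop.

**2) The last climb.** Let $\sigma$ be the last time before $\tau$ at which $Y=0$. Let $P\in\mathcal G$ be lowest at $\sigma$, and let $P'\notin\mathcal G$ be lowest at $\tau$. Put
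$$T=P\cup P',\qquad u=\max_{i\in T}Q_i(\sigma).$$
Then $|T|>r$ and $\lambda(T)\ge\gamma$. At time $\sigma$ the set $P$ is empty and $P'$ is not, so the maximum is attained by some $j\in P'$. We claim that
$$\max_{\sigma\le t\le\tau}Y(t)\ge\min(u,K)-1.\tag{8}$$

If $\tau=\sigma+1$, then $Y(\tau)\ge Q_j(\tau)\ge u-1$.

Otherwise $Y(\sigma+1)>0$, so the step from $\sigma$ is not a service. Let $t\in(\sigma,\tau)$ be the first time at which $j$ is about to be served, or let $t=\tau$ if there is none. At time $t$, flow $j$ belongs to a lowest set. Since $\sigma$, its queue has decreased only through drops. Hence $Y(t)\ge Q_j(t)\ge\min(u,K)$, which proves (8).

Because $Y\le K-2$, it follows that $u<K$ and that $Y$ climbs from 0 to at least $u-1$ during $[\sigma,\tau]$.

**3) The preceding descent.** The set $T$ is overloaded, so it contains a flow outside $S$. Initially, therefore, $\max_{i\in T}Q_i\ge\lfloor B/m\rfloor>u$.

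Consider the first time that this maximum equals $u$, which is no later than $\sigma$. That step is not a drop, since $u<K$. It is thus a service to a queue of $T$ of length $u+1$, while all other queues of $T$ have length at most $u$. Under SQF those other queues must be empty. Hence $Q(T)=u$ at that time.

**4) Combining the costs.** We have found a set $T$ with $|T|>r$ and $\lambda(T)\ge\gamma$, and a level $u<K$, such that $Q(T)$ falls to $u$ before $\tau$ and $Y$ afterwards climbs from 0 to $u-1$ by time $\tau$.

Fix $T$ and $u$. Since $K_T\ge\lfloor B/m\rfloor$, Proposition A.1(c) bounds the probability of the descent by $\lesssim\gamma^{-(B/m-u)}$.

If $|S|>r$, then $T$ initially contains a queue of length at least $\lfloor B/(m-1)\rfloor$. By Lemma 4.1(b), $Q(T)$ falls to $\lfloor B/m\rfloor$ within $n_0$ steps with probability at most $e^{-\varepsilon B}$. Applying Proposition A.1(c) from that time supplies the extra factor $\theta$.

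By the strong Markov property and (7), the descent followed by the climb has probability
$$\lesssim\theta\,\gamma^{-(B/m-u)}\rho^u.$$
The logarithm of this expression is affine in $u$. On $0\le u\le B/(m+1)$, the expression is therefore at most
$$\max\{\theta\,\gamma^{-B/m},\ \rho^{B/(m+1)}\}.$$
Summing over the at most $2^NB$ pairs $(T,u)$ completes the proof. ∎
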